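# On the Number of Local Extrema of Extreme Singular Values

Claude

*Autonomous unpublished manuscript*

We count the local extrema and corners of functions of the extreme singular values of a real matrix that depends affinely on $s$ parameters. Let $p$ be the smaller dimension of the matrix, and let $s$ be fixed. The greatest possible number of strict local minimizers of the smallest singular value has exact order $p^{s+1}$, and the same is true of strict local maximizers. For the condition number of a square matrix and $s\ge2$, the greatest possible number of strict local minimizers has exact order $p^{s+2}$. For $s=1$ we only place it between the orders $p^2$ and $p^3$. For the sum of the $\kappa$ largest singular values, the greatest possible number of points with a full-dimensional subdifferential has exact order $p^{s+1}$ if $\kappa<p$, and $p^s$ if $\kappa=p$.

*Keywords:* singular value, condition number, local minimizer, subdifferential.

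## 1. Introduction

The subject of this paper is the behaviour in the large of the extreme singular values of an affine matrix valued function
$$A(x)=A_0+x_1A_1+\dots+x_sA_s\in\mathbb R^{m\times n},\qquad x\in\mathbb R^s .$$
Put $p=\min\{m,n\}$. In robust control $s$ is often small and $p$ large. For instance, the distances to instability [3] and to uncontrollability [2] are global minima of a smallest singular value, over one and two real parameters respectively.

Our starting point is the work of Qi and Womersley [15]. They describe the subdifferential of the convex function $g_\kappa$, the sum of the $\kappa$ largest singular values. They then treat the smallest singular value $\mu=g_p-g_{p-1}$ as a difference of convex functions and the condition number $h=g_1/\mu$ as a quotient, and they note that $\mu$ is neither convex nor concave. Their formulae give local optimality conditions. We ask how many local solutions there can be. For the convex functions $g_\kappa$ we ask instead how many *corners* there can be, that is, points at which the subdifferential has nonempty interior.

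Diagonal matrices suggest an answer. The zero sets of the diagonal entries divide $\mathbb R^s$ into $O(p^s)$ cells, on each of which $\mu$ is concave and $h$ is quasiconvex. Hence $\mu$ has $O(p^s)$ strict local maximizers and $h$ has $O(p^s)$ strict local minimizers. By the upper bound theorem for polytopes [9], $g_1$ has $O(p^{\lfloor (s+1)/2\rfloor})$ corners. We shall see that each of these exponents is too small for general matrices.

The closest earlier results concern one level at a time. Byers [3] finds the points where $\sigma_n(F-i\omega I)$ takes a given value among the eigenvalues of a matrix of order $2n$. Burke, Lewis and Overton [2] show that a sublevel set of $\sigma_n([F-zI,\ G])$ has at most $2n(4n-1)$ components. Smoothness at local extrema in one parameter is studied in [1] and [11], and the condition number of positive definite matrices in [8]. Critical points of other matrix optimization problems are counted in [4] and [13]. Fawzi and Safey El Din [5] bound the number of vertices of a convex body with a semidefinite representation of order $n$ by $2^{n^2}$. We know of no earlier determination of the orders of growth for general $s$ obtained here.

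Section 2 gives upper bounds on the numbers of strict local extrema of $\mu$ and $h$. As in Milnor [10] and Warren [17], we perturb to nondegenerate critical points and apply Bézout's theorem.

The main difficulty is to attain these orders. Bézout's theorem counts complex critical points of all the singular values together, whereas we need real extrema of a single one, and $A$ has only $O(p^2)$ coefficients when it is square. Section 3 overcomes this with a rank one modification of a diagonal matrix, whose largest eigenvalue repeats one oscillating polynomial on many scales. The numbers of scales and of oscillations multiply, while their costs in matrix size add. The separation of scales is in the spirit of Viro's patchworking [16].

In Section 4 we deduce that, for fixed $s$, the greatest numbers of strict local minimizers and maximizers of $\mu$ have order $p^{s+1}$. For minimizers the estimate is also uniform in $s$: if $p\ge3(s+1)$, the greatest number lies between
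$$\Big(\frac{p}{6(s+1)}\Big)^{s+1}\quad\text{and}\quad\Big(\frac{15p}{s+1}\Big)^{s+1}.$$
It follows that the two control problems above, with $n$ states and (in the second) $n$ inputs, have at worst of order $n^2$ and $n^3$ strict local minimizers. Both orders exceed the bounds for a single level by a factor $n$.

Section 5 shows that for the condition number the order is $p^{s+2}$, provided $s\ge2$. The case $s=1$ is not settled. Section 6 shows that the greatest number of corners of $g_\kappa$ has order $p^{s+1}$, uniformly in $1\le\kappa<p$, and order $p^s$ for $\kappa=p$.

We use the following notation. The singular values of $A$ are $\sigma_1(A)\ge\dots\ge\sigma_p(A)$, and
$$g_\kappa(x)=\sum_{i=1}^\kappa\sigma_i(A(x)),\qquad \mu(x)=\sigma_p(A(x)),\qquad h(x)=g_1(x)/\mu(x).$$
The function $h$ is considered for $m=n$, on the open set where $A(x)$ is nonsingular. After transposing, we may assume that $m\ge n=p$. The space of real symmetric matrices of order $n$ is $S_n$, the largest eigenvalue is $\lambda_1$, and $\|\cdot\|$ is the Euclidean norm.

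Simple eigenvalues and simple positive singular values are analytic functions of the matrix. We call a local extremum *nondegenerate* if the eigenvalues or singular values defining the function are of this kind there, and the Hessian is nonsingular. The following consequence of the implicit function theorem is used repeatedly.

**(P)** *Let $\phi(x,\epsilon)$ be analytic near $(x_0,0)$, and let $\phi(\cdot,0)$ have a local minimum (maximum) with nonsingular Hessian at $x_0$. Then for all small $\epsilon$, $\phi(\cdot,\epsilon)$ has such a minimum (maximum) at a point $x_0+O(\epsilon)$.*

A solution of a square system of equations is *nonsingular* if the Jacobian is invertible there. By Bézout's theorem, the number of nonsingular complex solutions of a square polynomial system is at most the product of the degrees. We also use the version for two groups of variables [12]. If the groups have sizes $n_1,n_2$, and the $i$th equation has degrees at most $d_i,e_i$ in them, then the number is at most the coefficient of $\xi^{n_1}\zeta^{n_2}$ in $\prod_i(d_i\xi+e_i\zeta)$.

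## 2. Bounds on the number of local extrema

Local maximizers of $\mu$ and local minimizers of $h$ may occur at multiple singular values. A barrier argument deals with all multiplicities at once.

**Proposition 2.1.** *Let $Q$ be a real polynomial of degree at most $\delta$ on $\mathbb R^r$, where $\delta\ge1$. Let $\Omega$ be an open set such that $Q\neq0$ on $\Omega$ and $Q=0$ on $\partial\Omega$. Then a linear function $\ell$ has at most $\delta^r$ strict local minimizers on $\overline\Omega$.*

**Proof.** Let $z_1,\dots,z_N$ be distinct strict local minimizers. There are $\alpha>0$ and disjoint open balls $D_i$ centred at $z_i$ such that $\ell\ge\ell(z_i)+2\alpha$ on $\overline\Omega\cap\partial D_i$. Choose $y_i\in\Omega\cap D_i$ with $\ell(y_i)<\ell(z_i)+\alpha$.

For large $\tau$ and $c=\tau\nabla\ell$, the function $|Q(z)|e^{-c^Tz}$ is larger at $y_i$ than anywhere on the boundary of $\Omega\cap D_i$, for every $i$. This remains true after a small change of $c$. By Sard's theorem we may therefore suppose that $c$ is a regular value of $\nabla Q/Q$ on $\Omega$.

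The function $|Q(z)|e^{-c^Tz}$ has a maximizer in each $\Omega\cap D_i$, and this point is a nonsingular solution of $\nabla Q-cQ=0$. Bézout's theorem gives $N\le\delta^r$. □

**Theorem 2.2.** *Let $A:\mathbb R^s\to\mathbb R^{m\times n}$ be affine. Then*

(a) *$\mu$ has at most $4^{s+1}\binom{p+s}{s+1}$ strict local minimizers;*

(b) *$\mu$ has at most $(2p)^{s+1}$ strict local maximizers;*

(c) *if $m=n$, then $h$ has at most $(4p)^{s+2}$ strict local minimizers.*

**Proof.** Put $H(x)=A(x)^TA(x)$ and
$$P(x,y)=\det(yI_p-H(x)).\tag{2.1}$$
The degree of $P$ is at most $2p$.

To prove (a), take $N$ strict local minimizers. Surround them by disjoint closed balls $D_i$ such that $\mu$ is larger on $\partial D_i$ than at the centre. Let $\Sigma$ be the unit sphere of $\mathbb R^p$, so that $\mu(x)^2=\min_{v\in\Sigma}v^TH(x)v$. For small $a\in\mathbb R^s$ and $b\in\mathbb R^p$, the minimum of
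$$v^TH(x)v-a^Tx-2b^Tv$$
over $D_i\times\Sigma$ is attained with $x$ in the interior of $D_i$. For almost all $(a,b)$, every critical point of this function on $\mathbb R^s\times\Sigma$ has a nonsingular Hessian [7, Chapter 1, §7]. We thus obtain $N$ nonsingular solutions of the Lagrange system
$$H(x)v-\lambda v=b,\qquad v^T\frac{\partial H}{\partial x_l}(x)\,v=a_l\quad(l=1,\dots,s),\qquad v^Tv=1 .$$
In the groups of variables $(x,\lambda)$ and $v$, the three types of equation have degrees at most $(2,1)$, $(1,2)$ and $(0,2)$. The coefficient of $\xi^{s+1}\zeta^p$ in $(2\xi+\zeta)^p(\xi+2\zeta)^s\,2\zeta$ is
$$\sum_{j=1}^{s+1}4^j\binom pj\binom s{s+1-j}\le4^{s+1}\binom{p+s}{s+1}.$$

For (b), apply Proposition 2.1 with $Q=P$, $\Omega=\{(x,y):y<\mu(x)^2\}$ and $\ell=-y$.

For (c), let
$$Q(x,y,\eta)=P(x,y)P(x,\eta y),\qquad\Omega=\{(x,y,\eta):y<\mu(x)^2,\ \eta y>g_1(x)^2\}.$$
Both factors of $Q$ are determinants of order $p$ with entries of degree at most two, so $\deg Q\le4p$. The hypotheses of Proposition 2.1 hold.

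Let $x_0$ be a strict local minimizer of $h$. Then $z_0=(x_0,\mu(x_0)^2,h(x_0)^2)$ lies in $\overline\Omega$. At points of $\overline\Omega$ near $z_0$ we have $y>0$ and
$$\eta\ge g_1(x)^2/y\ge h(x)^2\ge h(x_0)^2,$$
with equality throughout only at $z_0$. So $z_0$ is a strict local minimizer of $\ell=\eta$ on $\overline\Omega$, and (c) follows. □

## 3. A rank one construction

Fix an integer $k\ge1$ and put $d=2k+1$. In $(-1,1)$ the Chebyshev polynomial $T_d$ has $k$ nondegenerate minima with value $-1$ and $k$ nondegenerate maxima with value $1$. Since $d$ is odd, $T_d(a)=-3$ for some $a<-1$. Define
$$\beta(w)=\sum_{l=1}^s\big(3+T_d(w_l+a)\big),\qquad w\in\mathbb R^s .$$
Then $\beta(0)=0$. Moreover, $\beta$ has $k^s$ nondegenerate local minimizers with value $2s$, and $k^s$ nondegenerate local maximizers with value $4s$. Let $\mathcal W$ be the set of these $2k^s$ points. It does not contain $0$.

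For $0<\rho<1$ and $j=1,\dots,k$, put
$$\gamma_j=\rho^{(d+1)j},\qquad b_j(x)=\gamma_j\,\beta(\rho^{-j}x).$$
With $\Gamma=\operatorname{diag}(\gamma_1,\dots,\gamma_k)$, define
$$R(x)=b(x)b(x)^T-\Gamma^2\in S_k .$$

**Theorem 3.1.** *For all sufficiently small $\rho>0$, the function $\lambda_1(R(x))$ has at least $k^{s+1}$ nondegenerate local minimizers and at least $k^{s+1}$ nondegenerate local maximizers at which its value is positive.*

**Proof.** The matrix $R(x)$ is negative definite on the orthogonal complement of $b(x)$. Hence a positive eigenvalue of $R(x)$ is simple and equals $\lambda_1(R(x))$. By the determinant formula for a rank one modification, $\lambda>0$ is an eigenvalue if and only if
$$\sum_{i=1}^k\frac{\gamma_i^2\,\beta(\rho^{-i}x)^2}{\lambda+\gamma_i^2}=1.\tag{3.1}$$
Fix $j$, and substitute $x=\rho^jw$ and $\lambda=\gamma_j^2\eta$. Separating the terms with $i=j$, $i<j$ and $i>j$ turns (3.1) into
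$$\frac{\beta(w)^2}{1+\eta}+\sum_{r=1}^{j-1}\frac{\beta(\rho^rw)^2}{1+\rho^{2(d+1)r}\eta}+\sum_{r=1}^{k-j}\frac{\big(\rho^{(d+1)r}\beta(\rho^{-r}w)\big)^2}{\eta+\rho^{2(d+1)r}}=1.\tag{3.2}$$

Every numerator in the two sums is a polynomial in $(w,\rho)$ that vanishes at $\rho=0$. In the first sum this is because $\beta(0)=0$, and in the second because $\deg\beta=d$. The left side of (3.2) is therefore analytic in $(w,\eta,\rho)$ for $\eta>0$, including at $\rho=0$. There the equation becomes $\beta(w)^2/(1+\eta)=1$.

Let $w_0\in\mathcal W$, so that $\beta(w_0)\ge2$. The implicit function theorem gives a positive solution $\eta(w,\rho)$ of (3.2), analytic near $(w_0,0)$, with
$$\eta(w,0)=\beta(w)^2-1 .$$
This function has a nondegenerate extremum at $w_0$, of the same type as that of $\beta$. For small $\rho>0$ and $w$ near $w_0$,
$$\lambda_1(R(\rho^jw))=\gamma_j^2\,\eta(w,\rho).$$
By (P), $\lambda_1(R(x))$ has a nondegenerate extremum of that type at a point $x=\rho^j(w_0+O(\rho))$. Since $0\notin\mathcal W$, different pairs $(j,w_0)$ give different points when $\rho$ is small. There are $k\cdot k^s$ pairs of each type. □

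## 4. The smallest singular value

All the entries of $b(x)$ are linear combinations of the same $1+sd$ monomials. One linearization of the usual companion type therefore serves for all $k$ scales.

**Theorem 4.1.** *Let $k\ge1$ and $p\ge3(s+1)k$. There is an affine $A:\mathbb R^s\to\mathbb R^{p\times p}$ for which $\mu$ has at least $k^{s+1}$ nondegenerate local minimizers and at least $k^{s+1}$ nondegenerate local maximizers. The matrix $A(x)$ can be taken upper triangular with a constant positive diagonal.*

**Proof.** Fix $\rho$ as in Theorem 3.1. Let $z(x)\in\mathbb R^{1+sd}$ list the monomials $1$ and $x_l^r$, for $1\le l\le s$ and $1\le r\le d$, in order of degree. Then $b(x)^T=z(x)^TB$ for a constant matrix $B$.

Let $U(x)$ be the unit upper triangular matrix, indexed by these monomials, whose only off-diagonal entries are $-x_l$ in row $x_l^{r-1}$ and column $x_l^r$. The function $U$ is affine, its inverse is polynomial, and $z(x)^TU(x)=e_1^T$. Hence
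$$e_1^TU(x)^{-1}B=b(x)^T .\tag{4.1}$$

Put $\Lambda=(I_k-\Gamma^2)^{1/2}$, and let $E=\operatorname{diag}(1,\epsilon,\dots,\epsilon)$ have order $1+sd$. For $\epsilon>0$ define
$$A(x)=\begin{bmatrix}\epsilon^{-1}U(x)E^{-1}&-\epsilon^{-1}B\Lambda^{-1}\\0&\Lambda^{-1}\end{bmatrix}.$$
The inverse of this matrix is
$$K(x,\epsilon)=\begin{bmatrix}\epsilon EU(x)^{-1}&EU(x)^{-1}B\\0&\Lambda\end{bmatrix},$$
which is polynomial in $(x,\epsilon)$. By (4.1),
$$K(x,0)^TK(x,0)=0\oplus\big(I_k+R(x)\big).$$

Let $x_0$ be one of the extrema in Theorem 3.1. The largest eigenvalue of the last matrix is simple at $x_0$. So $\lambda_1(K^TK)$ is analytic near $(x_0,0)$, and it equals $1+\lambda_1(R(x))$ at $\epsilon=0$. For $\epsilon>0$ it equals $\mu(x)^{-2}$. By (P), $\mu$ has the required extrema for small $\epsilon$, with minima and maxima exchanged.

The order of $A$ is $1+s(2k+1)+k\le3(s+1)k$. To reach order $p$, append sufficiently large constant diagonal entries. □

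Appending zero rows gives examples of every shape $m\times p$ with $m\ge p$. Since the extrema are nondegenerate, they survive all small changes of $A_0,\dots,A_s$.

**Corollary 4.2.** *For fixed $s$, the greatest number of strict local minimizers of $\mu$, over all affine $A:\mathbb R^s\to\mathbb R^{m\times n}$, has exact order $p^{s+1}$. So has the greatest number of strict local maximizers. For all $s$ and $p\ge3(s+1)$, the greatest number $N$ of strict local minimizers satisfies*
$$\Big(\frac{p}{6(s+1)}\Big)^{s+1}\le N\le\Big(\frac{15p}{s+1}\Big)^{s+1}.$$

**Proof.** In Theorem 4.1 take $k=\lfloor p/(3s+3)\rfloor\ge p/(6s+6)$. In Theorem 2.2 use $\binom{p+s}{s+1}\le\big(e(p+s)/(s+1)\big)^{s+1}$, together with $p+s\le4p/3$ and $16e/3<15$. □

The largest eigenvalue of an affine symmetric matrix is convex, so it cannot oscillate. Its deviation from a paraboloid can, and the remaining lower bounds use the construction in this form.

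**Proposition 4.3.** *Let $k\ge1$ and $N=3(s+1)^2k$. There is an affine $L:\mathbb R^s\to S_N$ such that*
$$\psi(x)=\lambda_1(L(x))-\|x\|^2$$
*has at least $k^{s+1}$ nondegenerate local minimizers and at least $k^{s+1}$ nondegenerate local maximizers.*

**Proof.** Take $A$ from Theorem 4.1 with $p=3(s+1)k$. Multiply it by a positive constant so that $W=[A_1,\dots,A_s]$ satisfies $\sigma_1(W)\le1$. Put
$$C(x)=(I_{sp}-W^TW)^{1/2}(x\otimes I_p).$$
Since $A(x)=A_0+W(x\otimes I_p)$, we have
$$\|x\|^2I_p-A(x)^TA(x)=J(x)+C(x)^TC(x)\tag{4.2}$$
with $J$ affine and symmetric. For $\epsilon>0$ define
$$L(x)=\begin{bmatrix}J(x)&\epsilon^{-1}C(x)^T\\ \epsilon^{-1}C(x)&-\epsilon^{-2}I_{sp}\end{bmatrix}.$$

Suppose that $1+\epsilon^2\lambda>0$. The Schur complement of the lower right block of $\lambda I-L(x)$ shows that $\lambda$ is the largest eigenvalue of $L(x)$, and is simple, whenever
$$\lambda=\lambda_1\Big(J(x)+\frac{C(x)^TC(x)}{1+\epsilon^2\lambda}\Big)\tag{4.3}$$
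and the eigenvalue on the right is simple.

Let $x_0$ be a nondegenerate extremum of $\mu$. By (4.2), at $\epsilon=0$ the right side of (4.3) equals $\|x\|^2-\mu(x)^2$. It does not depend on $\lambda$, and it is a simple eigenvalue near $x_0$. Thus (4.3) has a solution $\lambda(x,\epsilon)$, analytic near $(x_0,0)$, with
$$\lambda(x,0)-\|x\|^2=-\mu(x)^2 .$$
For small $\epsilon>0$ this solution is $\lambda_1(L(x))$, and (P) completes the proof. □

**Corollary 4.4.** *Let $F$ be a real or complex $n\times n$ matrix, and let $G$ have $n$ rows.*

(a) *The function $\omega\mapsto\sigma_n(F-i\omega I)$ has $O(n^2)$ strict local minimizers on $\mathbb R$. It has at least $\lfloor n/24\rfloor^2$ for some real $F$ with spectrum in the open left half-plane.*

(b) *The function $z\mapsto\sigma_n([F-zI,\ G])$ has $O(n^3)$ strict local minimizers on $\mathbb C$. It has at least $\lfloor n/54\rfloor^3$ for some $F,G\in\mathbb R^{n\times n}$.*

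**Proof.** The real form
$$\begin{bmatrix}\operatorname{Re}X&-\operatorname{Im}X\\ \operatorname{Im}X&\operatorname{Re}X\end{bmatrix}$$
of a complex matrix $X$ has the singular values of $X$, each repeated. The upper bounds therefore follow from Theorem 2.2(a) with $p=2n$. For the lower bounds we first find complex examples.

For (a), take $L$ from Proposition 4.3 with $s=1$, so that its order is $12k$. For large $\alpha$, the matrix $(\omega^2+\alpha)I-L(\omega)$ is positive definite for all real $\omega$. A monic Hermitian quadratic matrix polynomial with this property equals $(\omega I-X)^*(\omega I-X)$ on the real line, for some $X$ with spectrum in the open upper half-plane [6, Chapter 12]. The matrix $F=iX$ then has its spectrum in the open left half-plane. The squared smallest singular value of $F-i\omega I$ is $\alpha-\psi(\omega)$, which has at least $k^2$ strict local minimizers.

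For (b), take $L(x)=L_0+x_1L_1+x_2L_2$ from Proposition 4.3 with $s=2$, so that its order is $27k$. Put
$$F=\tfrac12(L_1+iL_2),\qquad G=(\alpha I-L_0-FF^*)^{1/2},$$
with $\alpha$ large. For $z=x_1+ix_2$,
$$(F-zI)(F-zI)^*+GG^*=(\|x\|^2+\alpha)I-L(x).$$
The smallest eigenvalue of this matrix is $\alpha-\psi(x)$, which has at least $k^3$ strict local minimizers.

To obtain real examples, put $F_\tau=F+i\tau I$. Replace $F$ by $F_\tau\oplus\overline{F_\tau}\oplus(-\tau I)$ and $G$ by $G\oplus\overline G\oplus I$, where the last blocks bring the order up to $n$. The minimizers for the first block are translated by $\tau$ in $\omega$, or by $i\tau$ in $z$. Near the translated points, the other blocks have singular values at least $\tau-O(1)$, so they play no part when $\tau$ is large. Finally, one unitary similarity takes every matrix $X\oplus\overline X$ of a given order to the real form of $X$. □

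## 5. The condition number

The numerator and the denominator of $h$ can each use their own family of scales. This gives one more power of $p$.

**Theorem 5.1.** *Let $s\ge2$, $k\ge1$ and $p\ge3(s+1)^3k$. There is an affine $A:\mathbb R^s\to S_p$ for which $h$ has at least $k^{s+2}$ nondegenerate local minimizers. Consequently, for fixed $s\ge2$, the greatest number of strict local minimizers of $h$, over all affine $A:\mathbb R^s\to\mathbb R^{p\times p}$, has exact order $p^{s+2}$.*

**Proof.** Write $x=(u,v)\in\mathbb R\times\mathbb R^{s-1}$. Proposition 4.3 gives $L^{(1)}(u)$ of order $12k$ and $L^{(2)}(v)$ of order $N=3s^2k$. The associated functions $\psi_1$ and $\psi_2$ have at least $k^2$ and $k^s$ nondegenerate local minimizers. So $\psi_1(u)+\psi_2(v)$ has at least $k^{s+2}$. We work in a fixed open ball containing $k^{s+2}$ of these points.

Define
$$A(x)=3\big(I+\epsilon^2L^{(1)}(u)\big)\ \oplus\ \begin{bmatrix}I_N-\epsilon^2L^{(2)}(v)&\sqrt3\,\epsilon\,x^T\otimes I_N\\ \sqrt3\,\epsilon\,x\otimes I_N&-2I_{sN}\end{bmatrix}\ \oplus\ 2I .$$
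The first two blocks have total order $12k+3s^2(s+1)k\le3(s+1)^3k$, and the last brings the order up to $p$.

Diagonalizing $L^{(2)}(v)$ splits the middle block into matrices of order $s+1$, one for each eigenvalue $t$ of $L^{(2)}(v)$. Their characteristic polynomials in $\nu$ are
$$(\nu+2)^{s-1}\big[(\nu-1+\epsilon^2t)(\nu+2)-3\epsilon^2\|x\|^2\big].$$
For small $\epsilon>0$, all the roots but one are near $-2$. The remaining root is analytic in $(x,t,\epsilon^2)$, is strictly decreasing in $t$, and has the expansion
$$\nu(x,t,\epsilon)=1+\epsilon^2(\|x\|^2-t)+O(\epsilon^4).$$
The singular values of $A(x)$ thus form clusters near $3$, $2$ and $1$, and
$$g_1(x)=3\big(1+\epsilon^2\lambda_1(L^{(1)}(u))\big),\qquad\mu(x)=\nu\big(x,\lambda_1(L^{(2)}(v)),\epsilon\big).$$

Near each of the chosen points, both are simple singular values. There the function $\epsilon^{-2}(h(x)/3-1)$ extends analytically to $\epsilon=0$, with value
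$$\lambda_1(L^{(1)}(u))+\lambda_1(L^{(2)}(v))-\|x\|^2=\psi_1(u)+\psi_2(v).$$
The first assertion follows from (P), and the second then follows from Theorem 2.2(c). □

**Remark 5.2.** These matrices are indefinite. On positive definite matrices the condition number is quasiconvex [8], so an affine symmetric family has at most one strict local minimizer at which it is positive definite.

**Remark 5.3.** For $s=1$, the same proof with $L^{(2)}=0\in S_1$ gives $\lfloor p/24\rfloor^2$ nondegenerate local minimizers, while Theorem 2.2(c) allows $(4p)^3$. We have not been able to close this gap.

## 6. Sums of the largest singular values

A point $x_0$ is a corner of $g_\kappa$ exactly when it minimizes $g_\kappa(x)-u^Tx$ for all $u$ in some nonempty open set. We first convert the extrema of Proposition 4.3 into corners.

**Theorem 6.1.** *Let $k\ge1$, $p\ge6(s+1)^3k$ and $1\le\kappa<p$. There is an affine $A:\mathbb R^s\to S_p$ for which $g_\kappa$ has at least $k^{s+1}$ corners.*

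**Proof.** With $L$ and $\psi$ as in Proposition 4.3, put
$$\hat L(x)=L(x)\oplus\bigoplus_{l=1}^s\big(L(x+\epsilon e_l)-(2\epsilon x_l+\epsilon^2)I\big).$$
This affine function has order $N=3(s+1)^3k\le p/2$, and
$$\lambda_1(\hat L(x))=\|x\|^2+\max\{\psi(x),\psi(x+\epsilon e_1),\dots,\psi(x+\epsilon e_s)\}.\tag{6.1}$$

Let $x_0$ be a nondegenerate extremum of $\psi$. The map with components $\epsilon^{-1}(\psi(x+\epsilon e_l)-\psi(x))$ is analytic near $(x_0,0)$ and equals $\nabla\psi(x)$ at $\epsilon=0$. For small $\epsilon>0$ it therefore has a nonsingular zero near $x_0$. At this zero, the $s+1$ functions under the maximum in (6.1) are equal and have affinely independent gradients. The subdifferential of (6.1) is then an $s$-dimensional simplex. So $\lambda_1(\hat L(x))$ has at least $k^{s+1}$ corners.

Choose an open ball containing $k^{s+1}$ of them, and a constant $\alpha$ exceeding $\sigma_1(\hat L(x))$ on this ball. Define a matrix of order $p$ by
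$$A(x)=\begin{cases}2\alpha I_{\kappa-1}\oplus(\alpha I_N+\hat L(x))\oplus0,&\kappa\le p/2,\\[2pt] 2\alpha I_{\kappa+1-N}\oplus(\alpha I_N-\hat L(x))\oplus0,&\kappa>p/2.\end{cases}$$
On the ball, $A(x)$ is positive semidefinite. In the first case $g_\kappa(x)=(2\kappa-1)\alpha+\lambda_1(\hat L(x))$. In the second, $A(x)$ has rank $\kappa+1$, so
$$g_\kappa(x)=\operatorname{tr}A(x)-\alpha+\lambda_1(\hat L(x)).$$
Adding an affine function does not change the corners. □

The upper bound must allow for corners of every multiplicity, and for $\sigma_\kappa=0$. We therefore regard $g_\kappa(x)$ as the sum of the $\kappa$ largest eigenvalues of
$$\tilde A(x)=\begin{bmatrix}0&A(x)\\A(x)^T&0\end{bmatrix}.$$
Fix $x_0$ and put $y_0=\sigma_\kappa(A(x_0))$. Suppose that $\tilde A(x_0)$ has $r$ eigenvalues greater than $y_0$, and let the $t$ columns of $Z$ be an orthonormal basis of its eigenspace for $y_0$. Put
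$$M(w)=Z^T\big(\tilde A(x_0+w)-\tilde A(x_0)\big)Z .$$
By the formula of Overton and Womersley [14], the subgradients of $g_\kappa$ at $x_0$ are the linear functions
$$w\mapsto\ell_0(w)+\operatorname{tr}(M(w)Y),\qquad Y\in S_t,\quad0\le Y\le I_t,\quad\operatorname{tr}Y=\kappa-r,\tag{6.2}$$
where $\ell_0$ does not depend on $Y$ and the inequalities are in the semidefinite order.

**Theorem 6.2.** *Let $A:\mathbb R^s\to\mathbb R^{m\times n}$ be affine. For every $\kappa$, the function $g_\kappa$ has at most $(2p+1)(2p)^s$ corners. The function $g_p$ has at most $(2p-1)^s$ corners.*

**Proof.** Let $x_0$ be a corner. If $M(w)$ were a multiple of $I_t$ for some $w\ne0$, all the subgradients (6.2) would agree at $w$, and the subdifferential would lie in a hyperplane. Hence
$$(w,\eta)\mapsto\eta I_t-M(w)\quad\text{is injective.}\tag{6.3}$$

With $P$ as in (2.1), put
$$Q(x,y)=\det(yI-\tilde A(x))=y^{m-n}P(x,y^2),$$
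$$\Theta_\epsilon(w,\eta)=\epsilon^{-t}Q(x_0+\epsilon w,\,y_0+\epsilon\eta).$$
In an eigenbasis of $\tilde A(x_0)$, the $t$ rows of this determinant that belong to $y_0$ are divisible by $\epsilon$. Thus $\Theta_\epsilon$ is polynomial in $(w,\eta,\epsilon)$, and $\Theta_0$ is a nonzero constant multiple of $\det(\eta I_t-M(w))$.

The Hessian of $\log|\Theta_0|$ at $(0,1)$ is the quadratic form $-\operatorname{tr}\big((\eta I_t-M(w))^2\big)$, which is negative definite by (6.3). Consider the set of $c\in\mathbb C^{s+1}$ for which $\nabla\Theta_0/\Theta_0=c$ has a nonsingular complex solution. By the inverse function theorem this set has nonempty interior, and by Chevalley's theorem it is constructible. It therefore contains a nonempty Zariski open set.

Given finitely many corners, we can thus choose one $c$ that serves for all of them. By the implicit function theorem, the solutions persist when $\Theta_0$ is replaced by $\Theta_\epsilon$. So for small $\epsilon>0$ the system
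$$\nabla Q/Q=c/\epsilon$$
has a nonsingular complex solution, with $Q\neq0$, within $O(\epsilon)$ of each point $(x_0,y_0)$.

Multiply the first $s$ equations by $P(x,y^2)$. Multiply the last by $yP(x,y^2)$ if $m>n$, and by $P(x,y^2)$ if $m=n$. These factors do not vanish at the solutions. We obtain $s$ polynomial equations of degree at most $2p$ and one of degree at most $2p+1$. Bézout's theorem gives the first bound.

Now let $\kappa=p$. If $y_0>0$, then $r+t=p$ and (6.2) is a single function. So $y_0=0$ at every corner. The eigenspace is then $\ker A(x_0)^T\times\ker A(x_0)$, which gives $\operatorname{tr}M(w)=0$. Consequently
$$\det(I_t-M(w))=1-\tfrac12\operatorname{tr}\big(M(w)^2\big)+O(\|w\|^3),$$
and by (6.3) the function $\Theta_0(\cdot,1)$ has an extremum with nonsingular Hessian at $0$. By (P), for small $\epsilon>0$ the polynomial $P(\cdot,\epsilon^2)$ has a critical point with nonsingular Hessian within $O(\epsilon)$ of each of finitely many given corners. It has at most $(2p-1)^s$ such critical points. □

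**Corollary 6.3.** *For fixed $s$, the greatest number of corners of $g_\kappa$, over all affine $A:\mathbb R^s\to\mathbb R^{m\times n}$, has exact order $p^{s+1}$ as $p\to\infty$, uniformly in $1\le\kappa<p$. For $\kappa=p$ it has exact order $p^s$.*

**Proof.** Only the lower bound for $\kappa=p$ remains. Take a diagonal matrix whose entries vanish on $p$ hyperplanes in general position. Each of the $\binom ps$ vertices of this arrangement is a corner of $g_p$. □

For $\kappa=1$ the epigraph of $g_1$ is a spectrahedron in $\mathbb R^{s+1}$, and the corners of $g_1$ correspond to its vertices. Thus a spectrahedron of order $N$ in a fixed dimension $D\ge2$ can have of order $N^D$ vertices, whereas a polytope with $N$ facets has $O(N^{\lfloor D/2\rfloor})$.

All our lower bounds concern the worst case, and the extrema we construct lie on widely separated scales. We have not considered how many to expect for random data.
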